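# How Much of a Probe's Bias Does a Repair Inherit? Sharp Bounds for Probe-Anchored Isotonic Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Probe-Anchored Isotonic Calibration (PAIC) repairs a confidence score by fitting a monotone map to a probe's predictions on $n$ unlabeled prompts. Dey et al. (2026) bound its excess risk by $(\|b\|_2+\sqrt{u_n})^2$, where $b$ is the probe's score-conditional bias and $u_n$ is a fitting gap of order $n^{-2/3}$. Under the same assumptions, we prove that the expected excess risk is at most
$$\omega(b)+27\,(v+\omega(b))^{1/3}n^{-2/3}+48/n .$$
Here $v$ is the smallest squared loss of a monotone map against the probe. The *inherited bias* $\omega(b)$ never exceeds $\|b\|_2^2$ and can be arbitrarily smaller. For *bias*, we show that no label-free method avoids a loss of order $\omega(b)$, for each bias function bounded away from $1/2$ in magnitude. For *fitting*, the bound removes a cross term of order $n^{-1/3}$. A matching lower bound shows that the minimax risk under $\|b\|_2^2\le\delta$ is $\delta+\Theta(n^{-2/3})$ for every fixed $\delta<1/4$. For *labels*, we determine the minimax rate when some target outcomes are also observed, with no logarithmic loss.

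## 1 Introduction

**A probe can be biased at every score and still teach the right map.** Target labels are often missing when a confidence score needs repair. Dey et al. (2026) propose running isotonic regression on the outputs of a correctness probe instead. Their guarantee forgives probe errors that cancel among answers with exactly the same score, and charges for all other errors in full. Likelihood scores rarely tie, however. If the score determines the probe's input, nothing can cancel in this way.

Consider a score with 10,000 equally likely values and two probes. The first overstates correctness by $0.2$ everywhere. The error of the second alternates between $+0.2$ and $-0.2$ along the ordered scores. Both have $\|b\|_2^2=0.04$, so they receive the same limiting guarantee. The first probe can indeed cost $0.04$. We show that the second costs at most $4\times10^{-5}$, whatever the correctness curve.

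**Our approach.** A repair and its best competitor are both monotone. We therefore measure bias only against differences of monotone maps, which defines $\omega(b)$. The rest of the excess risk is a first-order optimality residual. Its empirical version is nonpositive, and we control its population version one threshold at a time with a martingale inequality.

**Contributions.**

1. **A stronger guarantee for the same estimator.** Theorem 3.2 replaces $\|b\|_2^2$ by $\omega(b)$, makes bias and fitting error add in expectation, and lets the fitting term shrink with the probe's scatter. It allows atoms, non-monotone targets and dependent answers to one prompt.
2. **Lower bounds for every label-free repair.** Theorem 3.3 shows that $\omega(b)$ is the right measure for each individual bias function. Theorem 3.4 identifies the minimax risk to second order.
3. **The value of target labels.** Theorem 3.5 gives the minimax rate with $m$ labeled prompts, and a rule for using them that needs no bound on the bias.

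| | Dey et al. (2026) | This paper |
|---|---|---|
| Bias term | $\Vert b\Vert_2^2$ | $\omega(b)$ |
| Condition for consistency | $b\to0$ strongly in $L^2$ | $b\to0$ weakly in $L^2$ |
| Minimax risk minus $\delta$, for fixed $0<\delta<1/4$ | between $0$ and $O(n^{-1/3})$ | $\Theta(n^{-2/3})$ |
| Explicit bound when $b=0$ | $25n^{-1/2}$ | $27v^{1/3}n^{-2/3}+48/n$ |

## 2 Related Work

**Distillation from an imperfect teacher.** The closest result is Theorem 3.2 of Dey et al. (2026), together with the minimax order $\delta+n^{-2/3}$ in their Appendix A.5. We know of no later improvement. We reuse their reduction from prompt clusters to single answers, and our second-order lower bound combines and extends their two constructions. Menon et al. (2021) and Dao et al. (2021) bound student error through the teacher's error in norm, and the former stress that soft labels reduce variance. Charikar et al. (2024) analyze the student as a convex projection of the teacher.

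**Weak measures of error.** Loss outcome indistinguishability (Gopalan et al., 2023) rests on the idea that a predictor's errors matter only through their correlations with the relevant losses. Rossellini et al. (2025) introduce cutoff calibration error and show that twice this error bounds the gain from monotone post-processing. Our interval bias $\kappa$ is their quantity when the probe equals the score, and $\omega\le2\kappa$ is the analogue of their bound. The inherited bias is finer: a constant offset $\beta$ has $\kappa=|\beta|$ and $\omega=\beta^2$.

**Risk of isotonic regression.** The exponent $2/3$ is classical (Zhang, 2002; Chatterjee et al., 2015), and Bellec (2018) uses projection inequalities to obtain leading constant one in fixed design. Recent population-norm bounds for calibration include van der Laan and van der Laan (2026) and Li and Yang (2026). Such bounds control distance to the target of the fitted responses. Passing to a different outcome by the triangle inequality produces the cross term that we remove. Our deviation inequality combines the threshold representation of Schervish (1989) with offset symmetrization (Liang et al., 2015).

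**Correcting predictions with labels.** The corrected loss in Section 3.4 is the prediction-powered loss of Angelopoulos et al. (2023); see also Dao et al. (2021). Su et al. (2026) obtain rates for Hölder regression with pseudo-labels, up to logarithms. A minimum between ignoring and learning a discrepancy also appears in transfer and multitask rates (Cai and Pu, 2024; Li and Yang, 2026).

## 3 Measuring, Bounding, and Removing Inherited Bias

**Setup.** Each answer has a score $P$, a probe prediction $V=g(Z)$ computed from features $Z$, and an outcome $Y$. The three values lie in $[0,1]$. The probe is trained independently of the data below, and we condition on it. Prompts are i.i.d., and prompt $j$ has $1\le K_j<\infty$ arbitrarily dependent answers. Write
$$Q_nh=\frac1n\sum_{j=1}^n\frac1{K_j}\sum_{i=1}^{K_j}h(P_{ji},V_{ji},Y_{ji}),\qquad Qh=\mathbb E\,Q_nh .$$
Norms and inner products of maps are taken in $L^2(\nu)$, where $\nu$ is the law of $P$ under $Q$.

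Let $\mathcal M$ be the set of nondecreasing maps $[0,1]\to[0,1]$, and put
$$L(a)=Q(a(P)-Y)^2,\qquad R(a)=Q(a(P)-V)^2 .$$
Fix minimizers $\tau$ of $L$ and $f$ of $R$ over $\mathcal M$. Dey et al. write $L(\tau)=N+I+G$, the sum of outcome noise, hidden information and pooling gap. Define
$$\mathcal E(a)=L(a)-L(\tau),\quad u(a)=R(a)-R(f),\quad v=R(f)\le\tfrac14,\quad b(P)=\mathbb E_Q[V-Y\mid P].$$
PAIC is any measurable choice of
$$\hat\tau_n\in\arg\min_{a\in\mathcal M}Q_n(a(P)-V)^2 .$$
We write $\psi_n(s)=s^{1/3}n^{-2/3}+1/n$, also for noninteger $n$. The letter $C$ denotes universal constants. For a failure probability $\alpha\in(0,1)$, we set $x=1+\log(1/\alpha)$.

### 3.1 What a monotone map can inherit

Define the *inherited bias* and the *interval bias* by
$$\omega(b)=\sup_{a,a'\in\mathcal M}\big\{2\langle a-a',b\rangle-\|a-a'\|_2^2\big\},\qquad \kappa(b)=\sup_{J\text{ an interval}}|\langle \mathbf 1_J,b\rangle| .$$

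**Proposition 3.1 (Size of the inherited bias).** *We have*
$$\kappa(b)^2\le\omega(b)=\|b\|_2^2-\operatorname{dist}(b,\mathcal M-\mathcal M)^2\le\min\{\|b\|_2^2,\,2\kappa(b)\}.$$
*For a fixed score law, $\omega(b_k)\to0$ if and only if $b_k\to0$ weakly in $L^2(\nu)$.*

The alternating probe of Section 1 has $\kappa=0.2/10^4$, which gives the figure stated there. Exact alternation is unnecessary. Suppose that training leaves independent, centered biases of variance $s^2$ at $k$ equally likely scores. Then $\mathbb E\|b\|_2^2=s^2$, while Doob's inequality gives $\mathbb E\,\omega(b)\le8s/\sqrt k$.

The bound $2\kappa$ can also be checked from data. With $m$ labeled prompts, the plug-in estimate of $\kappa$ has mean absolute error at most $6/\sqrt m$ (Remark A.2).

### 3.2 PAIC: bias and fitting error add

**Theorem 3.2 (PAIC under inherited bias).** *Write $\omega=\omega(b)$. The following hold for every $n\ge1$.*

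*(a) Every $a\in\mathcal M$ satisfies $0\le\mathcal E(a)\le\big(\sqrt\omega+\sqrt{u(a)}\big)^2$.*

*(b) PAIC satisfies*
$$\mathbb E\,\mathcal E(\hat\tau_n)\le\omega+\frac{27\,(v+\omega)^{1/3}}{n^{2/3}}+\frac{48}{n}.$$

*(c) With probability at least $1-\alpha$,*
$$\mathcal E(\hat\tau_n)\le\omega+C\big\{\sqrt{\omega x/n}+\psi_{n/x}(v+\omega)\big\}.$$

Since $\omega\le\|b\|_2^2$, part (a) contains the inequality of Dey et al. By Jensen's inequality, part (b) also holds after averaging over probe training, with $\omega$ and $v$ replaced by their means. Hence $\mathbb E_{\rm train}\,\omega(b_n)\to0$ suffices for convergence in risk, and in $L^2$ by (A.2) below.

**What happens to the cross term.** No deterministic argument can remove it: with a single score value, (a) is an equality whenever the bias and the fitting error share a sign. Nor does it vanish by unbiasedness, since the pointwise bias of isotonic regression can have order $n^{-1/3}$ up to logarithms (Dai et al., 2020). Nevertheless, the term $\|b\|_2n^{-1/3}$ is absent from (b), and (c) leaves only a fluctuation of order $\sqrt{\omega/n}$. For a fixed biased probe, a guarantee within $\varepsilon$ of the bias term now takes $O(\varepsilon^{-3/2})$ prompts, where the earlier bound needs order $\varepsilon^{-3}$.

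**Why soft targets help.** The quantity $v$ involves no labels. For the ideal probe $g(Z)=\mathbb E[Y\mid Z]$, we have $\omega=0$ and $v=I+G$. Fitting to labels is the case $V=Y$, where $v=N+I+G$. The ideal probe therefore removes outcome noise from the bound. When $v+\omega=O(1/n)$, the expected excess risk is $O(1/n)$.

### 3.3 What no label-free repair can improve

In lower bounds and minimax risks, each prompt has one answer. Estimators may be randomized and return a map in $\mathcal M$. Every law of $(P,V,Y)$ fits the setup by taking $Z=(P,V)$.

**Theorem 3.3 (Necessity for each bias function).** *Fix a score law $\nu$ and a measurable $b$ with $|b|\le\beta<1/2$. There are two populations with binary outcomes, score law $\nu$, the same law of $(P,V)$, and biases $b$ and $-b$, such that*
$$\mathcal E_+(f)\ge(1-2\beta)\,\omega(b),\qquad \mathcal E_+(a)+\mathcal E_-(a)\ge(1-2\beta)\,\omega(b)\quad\text{for all }a\in\mathcal M .$$

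Thus PAIC's worst limiting excess risk at a given $b$ lies between $(1-2\beta)\omega(b)$ and $\omega(b)$. Any other label-free method loses at least $(1-2\beta)\omega(b)/2$ on one of the two populations, even with unlimited prompts.

Let $\mathfrak R_n(\delta,v_0)$ be the minimax expected excess risk from $n$ draws of $(P,V)$, over populations with $\|b\|_2^2\le\delta$ and $v\le v_0$. The choice $v_0=1/4$ imposes no restriction and gives the experiment of Dey et al.

**Theorem 3.4 (Minimax risk to second order).** *For $n\ge1$ and $\delta,v_0\in[0,1/4]$,*
$$\frac{(1-2\sqrt\delta)^2}{137}\,\psi_n(v_0)\ \le\ \mathfrak R_n(\delta,v_0)-\delta\ \le\ 48\,\psi_n(v_0+\delta).$$
*The same bounds hold when $\|b\|_2^2\le\delta$ is relaxed to $\omega(b)\le\delta$. Over all populations with $\kappa(b)\le\epsilon$, the minimax risk lies between*
$$2\epsilon(1-10\epsilon^{1/6})\qquad\text{and}\qquad2\epsilon+48\,\psi_n(1/4+2\epsilon).$$
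*PAIC attains every upper bound.*

If $\delta$ stays away from $1/4$ and $v_0\ge\delta$, the minimax risk is therefore $\delta+\Theta(v_0^{1/3}n^{-2/3}+1/n)$. Some degeneration at $\delta=1/4$ is unavoidable, because the constant map $1/2$ always has excess risk at most $1/4$. The interval-bias statement shows that no estimator can improve the constant $2$ in front of $\kappa$.

### 3.4 Spending target labels on the repair

Suppose that $1\le m\le n$ further independent prompts come with labels, and let $Q'_m$ be their empirical law. Let $\tilde\tau$ be a measurable minimizer over $\mathcal M$ of
$$\hat L(a)=Q_n(a(P)-V)^2+2\,Q'_m[a(P)(V-Y)] .$$
Let $\mathfrak R_{n,m}(\delta,v_0,\rho)$ be the minimax excess risk from both samples, over populations with $\|b\|_2^2\le\delta$, $v\le v_0$ and $Q(V-Y)^2\le\rho$. Since $\|b\|_2^2\le Q(V-Y)^2$, we may assume $\delta\le\rho$.

**Theorem 3.5 (Repair with labels).** *For $0\le\delta\le\rho\le1$ and $0\le v_0\le1/4$, up to universal constants,*
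$$\mathfrak R_{n,m}(\delta,v_0,\rho)\asymp\min\{\delta,\ \rho^{1/3}m^{-2/3}\}+\psi_n(v_0).$$
*Moreover, let $r=C\{\psi_{n/x}(v_0)+\psi_{m/x}(\rho)\}$ for a large enough universal $C$. Keep $\hat\tau_n$ if $\hat L(\hat\tau_n)-\hat L(\tilde\tau)\le5r$, and return $\tilde\tau$ otherwise. With probability at least $1-\alpha$, the returned map has excess risk at most $\min\{\mathcal E(\hat\tau_n),12r\}$.*

Labels reduce the order of the worst-case bias term only once $m$ exceeds order $\rho^{1/2}\delta^{-3/2}$. The switching rule does not use $\delta$, and the inputs $v_0=1/4$ and $\rho=1$ are always valid.

## 4 Conclusion

A monotone repair inherits only the part of a probe's bias that differences of monotone maps can detect. PAIC pays this amount plus an additive fitting term, and it is minimax to second order in the experiment for which it was proposed. Two questions remain. We do not determine the constant in front of $n^{-2/3}$. Our second-order bounds also do not match when $v_0\ll\delta$ or $\delta\to1/4$, although the total risk is determined up to constants in those cases too.

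## A Theory and proofs

### A.1 Conventions and standard tools

Inside $Q$ and $Q_n$, a map $a$ stands for $a(P)$. Population extrema over $\mathcal M$ and $\mathcal M^2$ are attained, by Helly's selection theorem and dominated convergence. Convexity of $\mathcal M$ gives, for all $a\in\mathcal M$, the first-order conditions
$$Q[(f-V)(f-a)]\le0,\qquad Q_n[(\hat\tau_n-V)(\hat\tau_n-a)]\le0, \tag{A.1}$$
and likewise $Q[(\tau-Y)(\tau-a)]\le0$. Expanding squares then yields
$$\|a-f\|_2^2\le u(a),\qquad\|a-\tau\|_2^2\le\mathcal E(a). \tag{A.2}$$
A direct expansion also gives
$$L(a)-L(a')=R(a)-R(a')+2\langle a-a',b\rangle . \tag{A.3}$$

If $|h|\le B$, the prompt average of $h$ is bounded by $B$ and, by Jensen's inequality, has second moment at most $Qh^2$. Bernstein's inequality therefore gives, with probability at least $1-\alpha$,
$$|(Q-Q_n)h|\le C\Big\{\sqrt{\frac{x\,Qh^2}n}+\frac{Bx}n\Big\},\qquad\text{and, if }h\ge0,\quad Q_nh\le2Qh+\frac{CBx}n. \tag{A.4}$$
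A union bound over a fixed number of such events changes only $C$.

### A.2 Population bounds

**Proof of Proposition 3.1.** The identity follows from $2\langle\Delta,b\rangle-\|\Delta\|_2^2=\|b\|_2^2-\|b-\Delta\|_2^2$, and it implies $\omega\le\|b\|_2^2$. Next,
$$a-a'=\int_0^1(\mathbf 1\{a>t\}-\mathbf 1\{a'>t\})\,dt .$$
Each integrand is plus or minus the indicator of an interval. Hence $\langle a-a',b\rangle\le\kappa$ and $\omega\le2\kappa$.

Conversely, $\mathbf 1_J$ is a difference of indicators of upper half-lines, so $s\mathbf 1_J\in\mathcal M-\mathcal M$ whenever $|s|\le1$. Taking $s=\langle\mathbf 1_J,b\rangle$ gives $\omega\ge2s^2-s^2\nu(J)\ge s^2$.

It follows that $\omega(b_k)\to0$ exactly when $\kappa(b_k)\to0$. Interval indicators span a dense subspace of $L^2(\nu)$ and lie in the compact set $\mathcal M-\mathcal M$. Since $|b_k|\le1$, the condition $\kappa(b_k)\to0$ is therefore equivalent to weak convergence to zero. ∎

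**Proof of Theorem 3.2(a).** Fix $s\in(0,1)$. Since $sa$ and $s\tau$ belong to $\mathcal M$,
$$2\langle a-\tau,b\rangle\le\frac\omega s+s\|a-\tau\|_2^2\le\frac\omega s+\frac s{1-s}\|a-f\|_2^2+\|f-\tau\|_2^2 .$$
By (A.2), the last two squared norms are at most $u(a)$ and $u(\tau)$. By (A.3),
$$\mathcal E(a)=u(a)-u(\tau)+2\langle a-\tau,b\rangle\le\frac\omega s+\frac{u(a)}{1-s}.$$
The infimum over $s$ is $(\sqrt\omega+\sqrt{u(a)})^2$. ∎

In particular,
$$\|f-\tau\|_2^2\le\mathcal E(f)\le\omega. \tag{A.5}$$

### A.3 A deviation inequality for monotone maps

Call a nonnegative random variable $\Xi$ *exponentially dominated* if $\mathbb E\phi(\Xi)\le\int_0^\infty\phi(y)\exp(-y)\,dy$ for every convex nondecreasing $\phi$. By Jensen's inequality, averages of such variables are again exponentially dominated, whatever their dependence. Such a variable satisfies $\mathbb E\Xi\le1$ and $\mathbb E\exp(\Xi/2)\le2$. In particular, $\Xi\le Cx$ with probability at least $1-\alpha$.

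**Lemma A.1 (One threshold).** *Fix a bounded measurable function $h$ of $(P,V,Y)$ and $\theta>0$. Let $H$ range over the open and closed upper half-lines of $[0,1]$, including the empty set, and write $h_H=h\mathbf 1\{P\in H\}$. Define*
$$W(h)=\sup_H\Big\{(Q-Q_n)h_H-\frac\theta2(Q+Q_n)h_H^2\Big\}.$$
*Then $n\theta W(h)/2$ is exponentially dominated. The same holds for lower half-lines.*

**Proof.** Each half-line indicator is a pointwise limit of indicators with rational endpoints, so the supremum may be taken over a countable family.

Select one answer $X_j$ uniformly at random from each prompt. These answers are i.i.d. with law $Q$. Let $X'_1,\dots,X'_n$ be an independent sample from $Q$. The expression in braces is the conditional expectation, given the prompts, of
$$F(H)=\frac1n\sum_j\Big[h_H(X'_j)-h_H(X_j)-\frac\theta2\big\{h_H(X'_j)^2+h_H(X_j)^2\big\}\Big].$$
By Jensen's inequality, it suffices to prove the claim for $\sup_HF(H)$.

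Exchanging $X_j$ with $X'_j$ according to independent fair signs $\sigma_j$ preserves the joint law. Hence $n\theta\sup_HF(H)$ has the law of a variable bounded above by $S'+S$, where
$$S'=\sup_H\sum_j\Big[\theta\sigma_jh_H(X'_j)-\frac{\theta^2}2h_H(X'_j)^2\Big]$$
and $S$ is defined likewise from $X_j$ and $-\sigma_j$.

Condition on the $X'_j$ and sort them by decreasing score. Every half-line selects an initial segment of this list. Since $\cosh z\le\exp(z^2/2)$, the exponentials of the partial sums form a nonnegative supermartingale started at one. Its maximal inequality gives $\Pr(S'>y)\le\exp(-y)$. The same holds for $S$, so $(S+S')/2$ is exponentially dominated. For lower half-lines, reverse the order. ∎

**Remark A.2 (Estimating the interval bias).** Apply the lemma to $m$ labeled prompts, with $h=\pm(V-Y)$ and $\theta=\sqrt{2/m}$. For each sign,
$$\mathbb E\sup_H(Q-Q'_m)h_H\le\theta+\frac2{m\theta}=2\sqrt{2/m}.$$
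An interval is a difference of two upper half-lines. The plug-in estimate of $\kappa$ thus has mean absolute error at most $4\sqrt{2/m}<6/\sqrt m$.

**Lemma A.3 (All monotone maps).** *Fix $a_0\in\mathcal M$, a bounded measurable function $\eta$ of $(P,V,Y)$, numbers $\theta,\theta'>0$, and a sign $\pm$. There are exponentially dominated variables $\Xi,\Xi'$ such that, simultaneously for all $a\in\mathcal M$ and with $e=a-a_0$,*
$$(Q-Q_n)[\eta e]\le\frac\theta2(Q+Q_n)[\eta^2|e|]+\frac{4\Xi}{n\theta}, \tag{A.6}$$
$$\pm(Q-Q_n)e^2\le\frac{2\theta'}3(Q+Q_n)e^2+\frac{4\Xi'}{n\theta'}. \tag{A.7}$$

**Proof.** Let $(h_t)_{t\in[0,1]}$ be a fixed bounded, jointly measurable family. Pointwise,
$$\int_{a_0}^ah_t\,dt=\int_0^1\big[h_t\mathbf 1\{a_0\le t\}\mathbf 1\{a>t\}-h_t\mathbf 1\{a_0>t\}\mathbf 1\{a\le t\}\big]\,dt .$$
The set $\{a>t\}$ is an upper half-line and $\{a\le t\}$ is a lower half-line. Let $W_t^+$ be the variable of Lemma A.1 for $h_t\mathbf 1\{a_0\le t\}$ and upper half-lines. Let $W_t^-$ be the variable for $-h_t\mathbf 1\{a_0>t\}$ and lower half-lines. Neither depends on $a$. Integrating their defining inequalities over $t$ gives
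$$(Q-Q_n)\int_{a_0}^ah_t\,dt\le\frac\theta2(Q+Q_n)\Big|\int_{a_0}^ah_t^2\,dt\Big|+\frac{4\Xi}{n\theta},\qquad \Xi=\frac{n\theta}4\int_0^1(W_t^++W_t^-)\,dt .$$
The variable $\Xi$ is an average of the variables $n\theta W_t^\pm/2$, so it is exponentially dominated.

Taking $h_t=\eta$ proves (A.6). For (A.7), use $\theta'$ and $h_t=\pm2(t-a_0)$. Then $\int_{a_0}^ah_t\,dt=\pm e^2$, and $|\int_{a_0}^ah_t^2\,dt|=\frac43|e|^3\le\frac43e^2$. ∎

### A.4 The additive bound for PAIC

**Proof of Theorem 3.2(b) and (c).** Write $a=\hat\tau_n$ and
$$e=a-f,\qquad d=f-\tau,\qquad\xi=V-f,\qquad\eta=d-2\xi,\qquad w=v+\omega .$$
Of these five quantities, only $e$ depends on the sample.

*Step 1: separate the bias.* Factoring a difference of squares gives
$$\mathcal E(a)=Q[(a-\tau)(a+\tau-2Y)]=\big\{2\langle a-\tau,b\rangle-\|a-\tau\|_2^2\big\}+2Q[(a-V)(a-\tau)] .$$
The term in braces is at most $\omega$. By (A.1), $Q_n[(a-V)(a-\tau)]\le0$. Since $(a-V)(a-\tau)=(e-\xi)(e+d)$,
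$$\mathcal E(a)\le\omega+T+(Q-Q_n)[2e^2+2(d-\xi)e],\qquad T=-2(Q-Q_n)[\xi d].$$
The function $\xi d$ is fixed, so $\mathbb ET=0$.

*Step 2: gain a negative quadratic term.* By (A.1), $Q[\xi e]\le0$ and $Q_n[\xi e]\ge Q_ne^2$. Therefore
$$0\le-2(Q-Q_n)[\xi e]-2Q_ne^2=(Q-Q_n)[e^2-2\xi e]-(Q+Q_n)e^2 .$$
Adding this to Step 1 gives
$$\mathcal E(a)\le\omega+T+3(Q-Q_n)e^2+2(Q-Q_n)[\eta e]-(Q+Q_n)e^2 .$$

*Step 3: eliminate the fitted map.* Apply Lemma A.3 with $a_0=f$, $\theta'=1/4$ and any fixed $\theta>0$. This gives
$$3(Q-Q_n)e^2\le\frac12(Q+Q_n)e^2+\frac{48\Xi'}n,\qquad2(Q-Q_n)[\eta e]\le\theta(Q+Q_n)[\eta^2|e|]+\frac{8\Xi}{n\theta}.$$
Because $\theta\eta^2|e|-e^2/2\le\theta^2\eta^4/2$, we obtain
$$\mathcal E(a)\le\omega+T+\frac{\theta^2}2(Q+Q_n)\eta^4+\frac{8\Xi}{n\theta}+\frac{48\Xi'}n . \tag{A.8}$$

*Step 4: take expectations.* Hölder's inequality and $|d|,|\xi|\le1$ give
$$\eta^4\le(1+2^{4/3})^3(d^4+\xi^4)\le44(d^2+\xi^2).$$
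By (A.5) and $Q\xi^2=v$, we have $Q\eta^4\le44w$. Hence
$$\mathbb E\,\mathcal E(a)\le\omega+44w\theta^2+\frac8{n\theta}+\frac{48}n .$$
If $w>0$, choose $\theta=(11nw)^{-1/3}$. The two middle terms then sum to $12\cdot11^{1/3}w^{1/3}n^{-2/3}$, and $12\cdot11^{1/3}<27$. If $w=0$, let $\theta\to\infty$. This proves (b).

*Step 5: bound the tail.* We have $|\xi d|\le1$, $Q(\xi d)^2\le\omega$ and $\eta^4\le81$. By (A.4) and exponential domination, with probability at least $1-\alpha$,
$$T\le C\{\sqrt{\omega x/n}+x/n\},\qquad Q_n\eta^4\le88w+Cx/n,\qquad\Xi+\Xi'\le Cx .$$
Insert these bounds into (A.8) with $\theta=\min\{1,(x/(nw))^{1/3}\}$, read as $1$ when $w=0$. This proves (c). ∎

### A.5 Lower bounds without labels

If $V=f(P)$ for some $f\in\mathcal M$, then (A.3) becomes
$$\mathcal E(a)=\mathcal E(f)+\|a-f\|_2^2+2\langle a-f,b\rangle . \tag{A.9}$$
Since $\mathcal E(f')\ge0$ for every $f'\in\mathcal M$, it follows that
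$$\mathcal E(f)\ge2\langle f-f',b\rangle-\|f-f'\|_2^2 . \tag{A.10}$$
Monotone maps specified on finitely many scores are extended monotonically to $[0,1]$.

**Proof of Theorem 3.3.** Let $a_1,a_2$ attain the supremum defining $\omega(b)$. Put $s=1-2\beta$, $f=\beta+sa_1$ and $f'=\beta+sa_2$. Take $V=f(P)$, and let $Y$ be Bernoulli with mean $f(P)\mp b(P)\in[0,1]$. The two biases are $\pm b$. By (A.10),
$$\mathcal E_+(f)\ge2s\langle a_1-a_2,b\rangle-s^2\|a_1-a_2\|_2^2\ge s\,\omega(b).$$
Adding (A.9) for the two signs cancels the inner products. Thus $\mathcal E_+(a)+\mathcal E_-(a)\ge\mathcal E_+(f)$. ∎

The next lemma is an instance of Assouad's method (Yu, 1997). Given $n\ge1$ and $\pi\in(0,1]$, let $k=\lceil(3n\pi)^{1/3}\rceil$ and $0\le\gamma\le1/(4k)$. Give the score $0$ mass $1-\pi$, and give each score $j/k$, $1\le j\le k$, mass $\pi/k$. For $\sigma\in\{-1,1\}^k$, define
$$f_0(j/k)=\frac14+\frac{2j-1}{4k},\qquad f_\sigma(j/k)=f_0(j/k)+\sigma_j\gamma,\qquad f_0(0)=f_\sigma(0)=0 .$$
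These maps are nondecreasing and take values in $[1/4,3/4]$ at positive scores. We also have
$$k^2\le(1+3^{1/3})^2(n\pi)^{2/3}\le6(n\pi)^{2/3}\quad\text{if }n\pi\ge1,\qquad k\le2\quad\text{otherwise}. \tag{A.11}$$

**Lemma A.4 (Perturbed staircases).** *Observe $n$ i.i.d. pairs $(P,U)$, where $U$ given $P$ is Bernoulli with mean $f_\sigma(P)$. Every real-valued estimator $a$ satisfies $\max_\sigma\mathbb E\|a-f_\sigma\|_2^2\ge\pi\gamma^2/2$.*

**Proof.** The Kullback–Leibler divergence between Bernoulli laws with means $p,p'$ is at most $(p-p')^2/(p'(1-p'))$. Flipping one sign therefore gives sample laws with divergence at most
$$n\cdot\frac\pi k\cdot\frac{16}3(2\gamma)^2\le\frac{4n\pi}{3k^3}\le\frac49 .$$
By Pinsker's inequality, their total variation distance is below $1/2$. At the affected score, the two squared errors of any prediction sum to at least $2\gamma^2$. The two risks at that score thus average at least $\gamma^2/2$. Average over $\sigma$ and sum over the $k$ scores with weights $\pi/k$. ∎

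**Lemma A.5 (Fitting cost).** *Consider the laws of $(P,U)\in[0,1]^2$ for which $\mu(P)=\mathbb E[U\mid P]$ is nondecreasing and $\mathbb E(U-\mu(P))^2\le v_0\le1/4$. The minimax risk $M_n$ for estimating $\mu$ in squared $L^2(\nu)$ norm from $n$ draws satisfies $M_n\ge\psi_n(v_0)/137$.*

**Proof.** First let $P=1$ with probability $1/(n+1)$ and $P=0$ otherwise. Compare the laws with $U=0$ and with $U=P$. The samples coincide when the score $1$ is not observed, so
$$M_n\ge\frac1{4(n+1)}\Big(\frac n{n+1}\Big)^n\ge\frac1{16n}.$$

If $4nv_0\ge1$, apply Lemma A.4 with $\pi=4v_0$ and $\gamma=1/(4k)$. These laws have $\mathbb E(U-\mu)^2\le\pi/4=v_0$. By (A.11),
$$M_n\ge\frac\pi{32k^2}\ge\frac{(4v_0)^{1/3}n^{-2/3}}{192}\ge\frac{v_0^{1/3}n^{-2/3}}{121}.$$
If $4nv_0<1$, then $v_0^{1/3}n^{-2/3}\le1/n\le16M_n$. In both cases, $\psi_n(v_0)\le(121+16)M_n$. ∎

**Proof of Theorem 3.4.** All upper bounds follow from Theorem 3.2(b) and Proposition 3.1.

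*Squared bias.* Take a law from Lemma A.5. Put $s=1-2\sqrt\delta$ and $V=\sqrt\delta+sU$, and let $Y$ be Bernoulli with mean $V\pm\sqrt\delta$. Then $f=\sqrt\delta+s\mu$, $v\le v_0$ and $\|b\|_2^2=\delta$. Both correctness curves $f\pm\sqrt\delta$ lie in $\mathcal M$, so
$$\tfrac12\{\mathcal E_+(a)+\mathcal E_-(a)\}=\delta+\|a-f\|_2^2 .$$
The law of the data does not depend on the sign. If $s>0$, then $(a-\sqrt\delta)/s$ is an estimator of $\mu$, and hence $\mathfrak R_n(\delta,v_0)\ge\delta+s^2M_n$. If $s=0$, this inequality is immediate. Lemma A.5 completes the bound, which carries over to the larger class with $\omega(b)\le\delta$.

*Interval bias.* We may assume $0<10\epsilon^{1/6}<1$. Set
$$k=\lceil\epsilon^{-2/3}\rceil,\qquad l=\lceil\epsilon^{-1/6}\rceil,\qquad\beta=\epsilon kl\le4\epsilon^{1/6},\qquad\gamma=\frac{1-2\beta}{2k}.$$
Let $P$ be uniform on $kl$ scores $p_{j,i}$, ordered lexicographically in $1\le j\le k$ and $1\le i\le l$. Put $V=f(P)$, where $f(p_{j,i})=\beta+(2j-1)\gamma$. For $1\le c\le l$, let $Y$ be Bernoulli with mean $f-b_c\in[0,1]$, where
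$$b_c(p_{j,i})=\beta\big(\mathbf 1\{i=c\}-\mathbf 1\{i\equiv c+1 \bmod l\}\big).$$
The nonzero values of $b_c$ alternate in sign, so $\kappa(b_c)=\beta/(kl)=\epsilon$. Also $\sum_cb_c=0$. By (A.9), every $a\in\mathcal M$ therefore satisfies $\sum_c\mathcal E_c(a)\ge\sum_c\mathcal E_c(f)$.

For $c<l$, let $f'=f-\gamma$ where $i\le c$, and $f'=f+\gamma$ where $i>c$. This map belongs to $\mathcal M$, and (A.10) gives
$$\mathcal E_c(f)\ge4k\gamma\epsilon-\gamma^2\ge2(1-2\beta)\epsilon-\epsilon^{4/3}/4\ge2\epsilon(1-9\epsilon^{1/6}).$$
The law of the data does not depend on $c$, and $\mathcal E_l(f)\ge0$. Every estimator thus has average risk at least
$$(1-1/l)\cdot2\epsilon(1-9\epsilon^{1/6})\ge2\epsilon(1-10\epsilon^{1/6}).\qquad∎$$

### A.6 Repair with labels

**Lemma A.6 (Localization in the population norm).** *Fix $a_0\in\mathcal M$ and a function $\eta$ with $|\eta|\le1$ and $Q\eta^2\le s$. With probability at least $1-\alpha$, every $a\in\mathcal M$ satisfies, with $e=a-a_0$,*
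$$D(a):=|(Q-Q_n)e^2|+|(Q-Q_n)[\eta e]|\le\tfrac18\|e\|_2^2+C\psi_{n/x}(s).$$

**Proof.** Apply (A.7) with both signs and $\theta'=3/68$. Apply (A.6) to $\pm\eta$ with $\theta=\min\{1,(x/(ns))^{1/3}\}$, and use
$$\tfrac\theta2\eta^2|e|\le e^2/34+3\theta^2\eta^2 .$$
Bound $Q_n\eta^2$ by (A.4), and bound the four exponentially dominated variables by $Cx$. With probability at least $1-\alpha$, this gives
$$D(a)\le\tfrac1{17}(Q+Q_n)e^2+C\psi_{n/x}(s)\quad\text{for all }a\in\mathcal M.$$
Substitute $(Q+Q_n)e^2\le2\|e\|_2^2+D(a)$ and rearrange. ∎

**Proof of Theorem 3.5.** *Comparing the corrected loss with the risk.* With $e=a-\tau$, identity (A.3) gives
$$\mathcal E(a)-\{\hat L(a)-\hat L(\tau)\}=(Q-Q_n)[e^2-2(V-\tau)e]+2(Q-Q'_m)[(V-Y)e].$$
By (A.5) and $\omega\le\rho$, we have $Q(V-\tau)^2\le2v_0+2\rho$. Apply Lemma A.6 to both samples with $a_0=\tau$, and recall that $m\le n$. With probability at least $1-\alpha$, the right side has absolute value at most $\|e\|_2^2/2+r$ for every $a$. By (A.2), on this event,
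$$\tfrac12\mathcal E(a)-r\le\hat L(a)-\hat L(\tau)\le\tfrac32\mathcal E(a)+r\qquad\text{for all }a\in\mathcal M. \tag{A.12}$$
Since $\tilde\tau$ minimizes $\hat L$, it follows that $\mathcal E(\tilde\tau)\le2r$ and $-r\le\hat L(\tilde\tau)-\hat L(\tau)\le0$.

*The switching rule.* On the same event,
$$\tfrac12\mathcal E(\hat\tau_n)-r\le\hat L(\hat\tau_n)-\hat L(\tilde\tau)\le\tfrac32\mathcal E(\hat\tau_n)+2r .$$
If the rule keeps PAIC, then $\mathcal E(\hat\tau_n)\le12r$. If it switches, then $\mathcal E(\hat\tau_n)>2r\ge\mathcal E(\tilde\tau)$. Both cases give the stated bound.

*Minimax upper bound.* Suppose first that $\delta\le\rho^{1/3}m^{-2/3}$. Since $\delta^{1/3}n^{-2/3}\le\delta+1/n$, Theorem 3.2(b) bounds PAIC's risk by $C\{\delta+\psi_n(v_0)\}$.

Otherwise $\rho\ge\delta>\rho^{1/3}m^{-2/3}$, which forces $1/m\le\rho^{1/3}m^{-2/3}$. Integrating the tail bound $\mathcal E(\tilde\tau)\le2r$, with $\psi_{n/x}\le x\psi_n$, gives
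$$\mathbb E\,\mathcal E(\tilde\tau)\le C\{\psi_n(v_0)+\rho^{1/3}m^{-2/3}\}.$$

*Minimax lower bound.* Taking $Y=V=U$ in Lemma A.5, with $n+m\le2n$ observations, gives the lower bound $\psi_{2n}(v_0)/137\ge\psi_n(v_0)/274$.

For the other term, assume $\rho>0$. Use the construction of Lemma A.4 with sample size $m$ and
$$\pi=\rho,\qquad\gamma^2=\min\Big\{\frac1{16k^2},\frac\delta\rho\Big\},\qquad V=f_0(P),\qquad Y=U .$$
These populations have $v=0$, $\|b\|_2^2=\rho\gamma^2\le\delta$, $Q(V-Y)^2\le\rho$ and $\mathcal E(a)=\|a-f_\sigma\|_2^2$. The law of the unlabeled sample does not depend on $\sigma$. Hence the minimax risk is at least $\frac12\min\{\delta,\rho/(16k^2)\}$.

By (A.11), $\rho/(16k^2)$ is at least $\rho^{1/3}m^{-2/3}/96$ when $m\rho\ge1$, and at least $\rho/64\ge\delta/64$ otherwise. The minimax risk is therefore at least $\min\{\delta,\rho^{1/3}m^{-2/3}\}/192$. Averaging the two lower bounds completes the proof. ∎
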